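\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=25mm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{Finding orthogonal four-partitions of smoothed point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
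\begin{document}
\maketitle
\begin{abstract}
Every mass in $\R^d$ that vanishes on hyperplanes admits $d$ mutually
orthogonal hyperplanes, any two of which cut it into quarters. We study
the cost of finding them for point sets with Gaussian smoothing, when
$d$ is part of the input. Finding a partition with error $\eps$ is
PPA-complete, already for $\eps$ inverse polynomial in $d$. On the other
hand, a randomized algorithm finds one in expected time
$\exp(O(\eps^{-4}\log^3(1/\eps)))$ times a polynomial in the input
length. Thus every fixed accuracy is tractable, although the
ham-sandwich problem is PPA-complete at a fixed accuracy. The algorithm
reduces the dimension to $O(\eps^{-2}\log(1/\eps))$. It rests on a
projection theorem: every mass in $\R^n$ that vanishes on hyperplanes
has an orthogonal projection of dimension at least $5n/6$ in which the
directions of the points have second moment $O(1/n)$ along every line.
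For unsmoothed sets in general position, hardness holds under randomized
reductions, and the algorithm has an additional error of $2d$ points.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Topological theorems on mass partitions provide balanced cuts in every
dimension, but their proofs say little about the cost of finding them.
We consider Makeev's theorem~\cite{Makeev,MusinOrth}. If a probability
measure in $\R^d$, $d\ge2$, gives zero mass to hyperplanes, then there
are $d$ mutually orthogonal hyperplanes such that each pair divides it
into quarters. In the plane this is the pancake theorem. In general it
is an analogue of the principal axes theorem, with covariances replaced
by correlations of signs. We ask whether such axes can be computed when
$d$ is large.

Musin~\cite{Musin} treats the question by continuation on the orthogonal
group, starting from the eigenvectors of a diagonal matrix. His step
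counts depend on the conditioning of the path that is followed. We seek
bounds in terms of the input alone. The inputs are the masses that he
associates with point sets: each point is replaced by an isotropic
Gaussian, with a common bandwidth that may be exponentially small.
We call these masses \emph{smoothed point sets}.

\paragraph{Accuracy and dimension.}
For smoothed point sets the difficulty is governed by the permitted
error $\eps$.
\begin{enumerate}[leftmargin=*,itemsep=4pt,topsep=5pt]
\item \emph{Inverse-polynomial accuracy is PPA-complete}
(Theorem~\ref{thm:hard}). A single mass is therefore as hard to
partition as the $d$ masses of the ham-sandwich problem. Unless all
problems in PPA can be solved in polynomial time, no choice of model,
homotopy, or step rule gives work polynomial in the input length
and $1/\eps$.
\item \emph{Fixed accuracy takes randomized polynomial time}
(Theorem~\ref{thm:scheme}). The degree of the polynomial does not
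depend on $\eps$. All but $O(\eps^{-2}\log(1/\eps))$ of the hyperplanes
are obtained by gradient descent and random rotations. Topology is
needed only for the remaining ones.
\end{enumerate}

\paragraph{Why one mass can be hard.}
For a slightly anisotropic mass, the partitions are close to the
eigenframes of its covariance. We choose a covariance with one double
eigenvalue, so that two hyperplanes can rotate together. A quarter turn
exchanges them and reverses the sign of their balance equation. A small
amount of distant mass then makes the tilt of a third hyperplane solve a
prescribed fixed-point problem, coupled to the angle of rotation. The
sign reversal turns this Brouwer problem into a Borsuk--Ulam problem.

\paragraph{Why fixed accuracy is easier.}
If the directions of the points are spread over many dimensions, random
hyperplanes through the origin have nearly independent signs. A linear
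change of coordinates can spread the directions, but it destroys
orthogonality. We show that an orthogonal projection does the same job
at the cost of one sixth of the dimensions
(Theorem~\ref{thm:projection}). Repeating this in the orthogonal
complement leaves a subspace whose dimension depends only on $\eps$.
We solve the problem there and choose the other normals at random.

\paragraph{Relation to earlier work.}
Fakhrutdinov and Musin~\cite{FakhrutdinovMusin} find exact orthogonal
partitions of planar point sets in linear time. Their algorithms in
higher dimensions are polynomial with an exponent depending on $d$.
The class PPA was introduced in~\cite{Papadimitriou}. The discrete
ham-sandwich problem is PPA-complete~\cite{FilosGoldberg}, even for a
sufficiently small constant error~\cite{DeligkasEtAl}. We know of no
earlier hardness result or approximation scheme in variable dimension
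for Makeev's problem.

Several tools below are established. Membership in PPA uses PL
continuation~\cite{AllgowerGeorg} from the model
of~\cite{MusinOrth,Musin}. The reduction starts from the planar Tucker
problem~\cite{AisenbergEtAl}; nonorientability as a source of
PPA-hardness goes back to Grigni~\cite{Grigni}. We use the averaging
device of~\cite{DaskalakisEtAl}, and the classical Gray code plays the
role of the snake embedding of~\cite{ChenDengTeng}. Spreading directions
by a linear map is Forster's theorem~\cite{Forster}, and
Klartag~\cite{Klartag} used such a normalization to obtain nearly radial
marginals of low dimension. Our descent minimizes a regularized Tyler
functional~\cite{OllilaTyler}. The new steps are the encoding by a single
mass, the orthogonal projection of proportional dimension, and the
resulting dimension reduction.

Section~\ref{sec:partitions} defines the problem and places it in PPA.
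Sections~\ref{sec:hard} and~\ref{sec:reduction} prove the two main
results. Section~\ref{sec:points} transfers them to unsmoothed sets.

\section{Partitions and PL continuation}\label{sec:partitions}
We first fix the meaning of an approximate answer. We then put the
continuation argument in a form suitable for variable dimension.

A measure is \emph{hyperplane-null} if it vanishes on all affine
hyperplanes. A \emph{frame} consists of an orthogonal matrix
$U=(u_1,\ldots,u_d)$ and offsets $a\in\R^d$. Its signs are
$s_j(x)=\sgn(u_j\cdot x-a_j)$. It is an \emph{$\eps$-partition} of a
hyperplane-null probability measure $\mu$ if
\begin{equation}\label{eq:partition}
 \Bigl|\int s_j\,d\mu\Bigr|\le\eps,\qquad
 \Bigl|\int s_js_k\,d\mu\Bigr|\le\eps\quad(j\ne k).
\end{equation}
The indicator of a quadrant is $(1\pm s_j)(1\pm s_k)/4$ almost
everywhere. Hence all quadrants of an $\eps$-partition have mass within
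$3\eps/4$ of $1/4$. Conversely, quadrant errors at most $\eps/4$
imply~\eqref{eq:partition}. Throughout, $0<\eps\le1/2$.

A \emph{smoothed point set} is $\mu=\rho*\mathcal N(0,\sigma^2I)$, where
$\rho$ is uniform on a list of $N$ points, with repetitions allowed.
The problem \textsc{Orthogonal Partition} receives rational points and
rational $\sigma,\eps>0$ in binary. It asks for an $\eps$-partition with
rational entries. By scaling we take $\sigma=1$, and we write
$R=2+\max\|p\|$ for a bound on the input points. Put $\psi=2\Phi-1$,
where $\Phi$ is the standard normal distribution function. Orthogonal
Gaussian coordinates are independent, so
\begin{equation}\label{eq:sums}
 \int s_j\,d\mu=\int\psi(u_j\cdot p-a_j)\,d\rho,\qquad
 \int s_js_k\,d\mu=\int\psi(u_j\cdot p-a_j)\psi(u_k\cdot p-a_k)\,d\rho.
\end{equation}
These expressions are $O(R)$-Lipschitz in $(U,a)$. A nearly orthogonal
matrix can be replaced in polynomial time by a nearby rational
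orthogonal matrix: round the vectors in its Householder factorization.
It is therefore enough to compute frames to polynomially many digits.

By PPA we mean the search problems that reduce in polynomial time to the
following one. A circuit lists the neighbors of each vertex in an
undirected graph of maximum degree two, and a vertex of degree one is
given. The task is to find another such vertex.

\begin{prop}[Membership]\label{prop:member}
\textsc{Orthogonal Partition} belongs to PPA.
\end{prop}
\begin{proof}
Let $Y$ be a $d\times d$ matrix with columns $y_j$, and let
$\lambda,a\in\R^d$. Denote the right-hand sides of~\eqref{eq:sums}, with
$y_j$ in place of $u_j$, by $b_j$ and $f_{jk}$, and put $f_{jj}=0$.
With $A=\diag(1,\ldots,d)$ and $0\le t\le1$, define
\[
 \mathcal F(Y,\lambda,a,t)=\Bigl(YY^T-I,\
 Y(\diag\lambda+tf)Y^T-(1-t)A,\ Y\bigl((1-t)a-tb\bigr)\Bigr).
\]
The first two components are symmetric matrices. For fixed $t$, source
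and target thus have the same dimension $D=d^2+2d$. The signed
permutation group permutes the triples $(y_j,\lambda_j,a_j)$ and reverses
the pairs $(y_j,a_j)$. It leaves $\mathcal F$ invariant.

Where $\|\mathcal F\|\le1/10$, the matrix $Y$ is nearly orthogonal and
$\|\lambda\|\le\poly(d)$. Also $|a_j|\le2R$ there, since otherwise $-b_j$
has the sign of $a_j$ and modulus greater than $0.9$. Enclose this region
in an invariant box with a cubical grid of exponentially small mesh,
and take the barycentric subdivision. Evaluate $\mathcal F$ at the
vertices, using an odd and exponentially accurate rational approximation
of $\psi$. The PL interpolant $\widetilde{\mathcal F}$ is invariant and
exponentially close to $\mathcal F$.

Put $c=(h,h^2,\ldots,h^D)$. Any $D$ vertex values lie in a rational
hyperplane of polynomial bit length. By Cauchy's bound for roots, some
$h>0$ of polynomial bit length places $c$ outside all these hyperplanes.
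Then $\widetilde{\mathcal F}^{-1}(c)$ avoids the $(D-1)$-skeleton.
It is a polygonal one-manifold with endpoints only at $t=0,1$, and
passage through a simplex is a linear computation~\cite{AllgowerGeorg}.

Use the orbits of the $D$-simplices met by this curve as the vertices of
a graph, joining consecutive ones. The columns of $Y$ are nonzero and
distinct up to sign, so the action is free. Normalizing the signs of the
columns of the barycenter and sorting them gives a canonical name to
each orbit. The vertices of degree one are those at $t=0,1$.

At $t=0$, the equation $\mathcal F=0$ says that $a=0$ and that $Y$ is an
orthonormal eigenbasis of $A$ with eigenvalues $\lambda$. This is one
orbit. At $Y=I$ the derivative is
\[
 (\dot Y,\dot\lambda,\dot a)\longmapsto
 (\dot Y+\dot Y^T,\ \dot YA+A\dot Y^T+\diag\dot\lambda,\ \dot a).
\]
The eigenvalue gaps are at least one. Hence this map has an inverse of
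polynomial norm, and a point of small residual $e$ lies within
$\poly(d)e$ of the orbit. On each simplex the partial derivatives of
$\widetilde{\mathcal F}$ are difference quotients of $\mathcal F$.
Newton's iteration with the above fixed derivative is therefore a
contraction for $\widetilde{\mathcal F}=c$ near the model zero. There is
exactly one initial vertex, and the iteration locates it in polynomial
time.

Every other vertex of degree one lies at $t=1$. There $Y$ is
exponentially close to an orthogonal matrix, and $f,b$ are exponentially
small. Rounding gives an $\eps$-partition.
\end{proof}

\section{Hardness at inverse-polynomial accuracy}\label{sec:hard}
We now show that the parity argument cannot be replaced by an easier
one, even when all input numbers are small.

\begin{thm}[Completeness]\label{thm:hard}
\textsc{Orthogonal Partition} is PPA-complete. It remains PPA-hard when
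$\sigma=1$ and when $N$, $1/\eps$, and the numerators and denominators of
all coordinates are bounded by a fixed power of $d$.
\end{thm}

We reduce Tucker's problem to a system of clipped linear equations and
then realize that system by a mass. We identify $\CC$ with $\R^2$; a dot
always denotes the real inner product.

\subsection{Fixed points with a twist}
The planar Tucker problem receives a circuit that labels a $T\times T$
grid by $\pm1,\pm\ii$, with opposite labels at antipodal boundary points.
It asks for two corners of one grid cell with opposite labels. It is
PPA-complete~\cite{AisenbergEtAl}.

Write $\clip y=\max\{-1,\min\{1,y\}\}$, coordinatewise for vectors.
A \emph{network} consists of an $n\times n$ matrix $W$ with zero
diagonal, a vector $b\in\R^n$, and an $n\times2$ matrix $Z$. We consider
$x\in[-1,1]^n$ and $\varphi\in\R$ such that
\begin{equation}\label{eq:network}
 \|x-\clip(Wx+b+Ze^{2\ii\varphi})\|_\infty\le\delta,\qquad
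 |\im(ve^{-\ii\varphi})|\le\delta,\qquad v=x_1+\ii x_2.
\end{equation}
Replacing $\varphi$ by $\varphi+\pi$ preserves the fixed-point equation
and reverses the sign of $\im(ve^{-\ii\varphi})$.

\begin{lemma}\label{lem:network}
There are absolute constants $\Lambda,\delta>0$ with the following
property. From a Tucker instance one can construct in polynomial time a
rational network with entries bounded by $\Lambda$ such that any rational
$x$ satisfying~\eqref{eq:network}, for some $\varphi$, yields a Tucker
solution in polynomial time.
\end{lemma}
\begin{proof}
\emph{A vector field.} Place the grid on $[-1,1]^2$ and interpolate the
labels bilinearly. This gives an $O(T)$-Lipschitz map $f$ into the unit
disk, odd on the boundary. On a cell without opposite labels,
$|f|\ge1/\sqrt2$. After multiplying all labels by a power of $\ii$ we
have $f(1,1)=-1$. For $|r|\le1$ and $|t|\le1$ put
\[
 g(r,\pi t/2)=f\bigl(r+(1-|r|)t,\ r-(1-|r|)t\bigr).
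\]
For $t=\pm1$ the argument of $f$ is on the boundary. Thus $g$ extends
continuously to $\R^2$ by the rules $g(r,\alpha)=-\sgn r$ for $|r|\ge1$
and $g(-r,\alpha+\pi)=-g(r,\alpha)$. Consequently
\[
 V(z,v)=e^{\ii\alpha}g\bigl(2\re(ve^{-\ii\alpha}),\alpha\bigr),
 \qquad z=|z|e^{2\ii\alpha},
\]
does not depend on the choice of $\alpha$. For $|z|\ge1/2$ and
$|v|\le2$ it is $O(T)$-Lipschitz and can be approximated in polynomial
time. A point with $|V|<1/2$ locates a Tucker solution.

\emph{Reading digits.} Call the coordinates of $x$ nodes. Each node is a
clipped affine function of other nodes, up to error $\delta$. Fix a small
constant $\gamma$ with $S=1/(8\gamma)$ an integer, and then
$\delta\ll\gamma$. Let $K=\lceil\log_2(T/\gamma)\rceil$. Two nodes copy
$e^{2\ii\varphi}$. For each of them, and for $x_1$ and $x_2$, denote the
value by $y_0$ and add nodes with
\[
 y_{k+1}=\clip\bigl((1+\gamma)(1-2|y_k|)\bigr)+O(\delta),
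 \qquad0\le k<K.
\]
This is possible because $|y|=2+\clip(y-1)+\clip(-y-1)$ on $[-1,1]$.
If $|y_k|\le\gamma/4$, then $y_{k+1}=1+O(\delta)$ and all later terms are
$-1+O(\delta)$; clipping prevents these errors from accumulating. Thus
at most one term has modulus at most $\gamma/4$.

For $1\le s\le S$ and $k<K$, add a node computing
$\clip(4\gamma^{-2}(y_k-s\gamma^2))$. It is within $\delta$ of
$\beta_k=\sgn(y_k-s\gamma^2)$ unless $|y_k-s\gamma^2|<\gamma^2/4$.
This exception occurs for at most one pair $(k,s)$ in each of the four
sequences. Call $s$ good if it has no exception. At most four values of
$s$ are not good.

For good $s$, define numbers $\hat y_K=0$ and
$\hat y_k=\beta_k(1-\hat y_{k+1})/2$. Since
$y_k=\beta_k(1-y_{k+1})/2+O(\gamma)$, we have
$\hat y_0=y_0+O(\gamma)$. The sign strings for two good values of $s$
differ in at most one position $k$, which is followed by
$+,-,-,\ldots$\,. In that case $\hat y_k=\pm2^{k-K}$, and the two values
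of $\hat y_0$ differ by $2^{1-K}$. Hence all good $s$ encode points
within $O(\gamma/T)$ of a single point
\[
 (\hat z,\hat v)=(e^{2\ii\varphi},v)+O(\gamma),
\]
which we take to be one of them.

\emph{Closing the loop.} For each $s$, attach a Boolean circuit that
evaluates $V$ at the encoded point with error at most $\gamma$. It
outputs each real coordinate as the mean of a fixed number of signs.
The NAND of two signs $p,q$ is $\clip(2(1-p-q))$, and again errors do
not accumulate. The average $\widetilde V$ of the $S$ outputs is a linear
function of the nodes, and
$\widetilde V=V(\hat z,\hat v)+O(\gamma)$. Let the nodes $x_1,x_2$
compute $\clip(10\widetilde V)$. All coefficients are bounded by a
constant, and no node is its own input.

The last rule gives $v\cdot\widetilde V\ge-O(\delta)$. If $|v|\ge3/4$,
the second inequality in~\eqref{eq:network} and the definition of $g$
give $V(\hat z,\hat v)=-v/|v|+O(\gamma)$, a contradiction. Hence
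$|v|<3/4$, the last clipping is inactive, and $|\widetilde V|\le1/10$.
It follows that $|V(\hat z,\hat v)|<1/2$. Trying all $s$ finds a Tucker
solution.
\end{proof}

\subsection{Frames close to the model}
A few points near the origin reproduce the eigenvector model
of~\cite{MusinOrth}. We compute how its zeros respond to a small
additional mass.

Let $d=n+3$, and write $\R^d=\R e_0\oplus\R^n\oplus\CC$, where $\R^n$ has
basis $e_1,\ldots,e_n$. Define a symmetric operator $A_0$ by
\[
 A_0e_k=-ke_k\quad(0\le k\le n),\qquad A_0|_{\CC}=I.
\]
The symbol $O^*$ allows a factor bounded by a fixed power of $d$. The
parameter $\eta$ will be a sufficiently high power of $1/d$. Let $\rho_0$
be uniform on the $2d$ points $\pm\eta(A_0+nI)^{1/2}e$, where $e$ runs
through the standard basis.

\begin{lemma}\label{lem:frames}
Let $\nu$ be a centrally symmetric measure of total mass at most $d$, and
let $\rho$ be the probability measure proportional to
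$\rho_0+\frac{2\eta^3}{\pi d}\nu$. Consider a $2\eta^4$-partition of
$\rho*\mathcal N(0,I)$. After permuting and reversing its normals, they
are $u_0,\ldots,u_n,u_+,u_-$, where, for some angle $\theta$,
\[
 u_k=e_k+O^*(\eta),\qquad u_\pm=w_\pm+O^*(\eta),\qquad
 w_+=e^{\ii\theta},\quad w_-=\ii e^{\ii\theta}.
\]
Put $F_{jk}=\int\psi(u_j\cdot p)\psi(u_k\cdot p)\,d\nu$ and
$X_k=k\,u_0\cdot e_k/\eta$ for $1\le k\le n$. Let $\eta\tau$ be the
component of $u_0$ in $\CC$. Then
$u_\pm\cdot e_0=-\eta\,w_\pm\cdot\tau+O^*(\eta^2)$, and, with errors
$O^*(\eta)$,
\begin{equation}\label{eq:response}
 X_k=F_{0k},\qquad \tau=-(F_{0+}+\ii F_{0-})e^{\ii\theta},\qquad F_{+-}=0.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu=\rho*\mathcal N(0,I)$. By symmetry, $|\int s_j\,d\mu|$ is the
mass of the slab $|u_j\cdot x|\le|a_j|$. At least half of $\rho$ lies in
the unit ball, so $a_j=O(\eta^4)$. Setting the offsets to zero
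changes~\eqref{eq:sums} by $O(\eta^4)$. The second moment matrix of
$\rho_0$ is $\eta^2(A_0+nI)/d$, and
$\psi(t)=\sqrt{2/\pi}\,t+O(|t|^3)$. Therefore
\begin{equation}\label{eq:offdiagonal}
 u_j\cdot A_0u_k=-\eta F_{jk}+O^*(\eta^2)\qquad(j\ne k).
\end{equation}
In particular $A_0u_j$ is within $O^*(\eta)$ of a multiple of $u_j$.
The eigenvalues are integers, so $u_j$ is within $O^*(\eta)$ of an
eigenspace. By orthonormality, each eigenspace receives as many normals
as its dimension. This proves the first assertion.

Since $A_0e_0=0$, we have $u_0\cdot A_0u_0=O^*(\eta^2)$. Hence
$A_0u_0=-\eta\sum_{j\ne0}F_{0j}u_j+O^*(\eta^2)$. Its components along
$e_k$ and in $\CC$ give the first two equations of~\eqref{eq:response}.
The third follows from
$u_+\cdot A_0u_-=u_+\cdot(A_0-I)u_-=O^*(\eta^2)$. The formula for
$u_\pm\cdot e_0$ follows from $u_\pm\cdot u_0=0$.
\end{proof}

\subsection{Encoding a network by one mass}
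It remains to choose $\nu$ so that~\eqref{eq:response}
becomes~\eqref{eq:network}. Each part of $\nu$ is described by three
independent random parameters. Two of them, $t$ and $r$, are uniform on
$[-1,1]$. The third, $\zeta$, lies on the unit circle and has density
\[
 h(\zeta)=1+2\re(\bar m_1\zeta+\bar m_2\zeta^2+\bar m_3\zeta^3)
\]
with respect to normalized arc length. Thus $\E\zeta^j=m_j$ for
$j=1,2,3$, and higher moments vanish. For $c\in[-1,1]^n$, possibly
depending on $\zeta$, let $\xi\in\R^n$ have coordinates
$\xi_j=\sgn(c_j-r)$. Its mean given $t,\zeta$ is $c$.

We need three averages on the circle. For $s_\pm=\sgn(w_\pm\cdot\zeta)$,
the Fourier series of the square wave gives
\begin{equation}\label{eq:circle}
 \E(s_++\ii s_-)e^{\ii\theta}
   =\frac4\pi\Bigl(m_1-\frac{\bar m_3}3e^{4\ii\theta}\Bigr),\qquad
 \E s_+s_-=\frac4\pi\im(m_2e^{-2\ii\theta}).
\end{equation}
For $s_\pm=\sgn(w_\pm\cdot(\zeta-\tau))$, $h=1+\re\zeta$, and
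$|\tau|\le1/2$,
\begin{equation}\label{eq:shifted}
 \E s_+s_-=-\frac2\pi\im(\tau e^{-2\ii\theta})+O(|\tau|^2).
\end{equation}
Indeed, this average is smooth in $(\tau,\theta)$ and vanishes at
$\tau=0$. Its derivative there in the direction $w_+$ is
$-(h(w_-)-h(-w_-))/\pi=\frac2\pi\sin\theta$. In the direction $w_-$ it is
$-(h(w_+)-h(-w_+))/\pi=-\frac2\pi\cos\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Proposition~\ref{prop:member}, only hardness remains. Take the network
of Lemma~\ref{lem:network}. Fix a constant $\kappa>0$, small in terms of
$\Lambda,\delta$, and put $\ell=1-\kappa^7$. Let $\omega_1=1$,
$\omega_2=\ii$, and $\omega_k=0$ for $k>2$. Consider the following
$n+3$ families of points. Moments that are not listed are zero.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|l|l|l}
family & mass & point $p$ & $c$ & moments\\\hline
node $k$ & $\ell$ & $ke_k-\eta te_0+\sqrt\eta(\xi+\zeta)$
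  & $\kappa^7We_k/\ell$ & $m_1=-\pi\kappa^3\omega_k/(4\ell)$\\
bias & $1$ & $e_0+\xi+\zeta$
  & $\kappa^7b$ & $m_2=-\kappa^6/2,\ m_3=3\pi\kappa^2/4$\\
input & $\kappa^4$ & $\zeta-\eta te_0+\sqrt\eta\,\xi$
  & $2\kappa Z\zeta$ & \\
output & $\kappa^4$ & $e_0+\eta\zeta+\sqrt\eta\,\xi$
  & $0$ & $m_1=1/2$
\end{tabular}
\end{center}
Multiply all points by $\eta^{-2}$, add the families, and average the sum
with its reflection in the origin. This defines $\nu$. Reflection does
not affect the integrals $F_{jk}$.

Take a $2\eta^4$-partition as in Lemma~\ref{lem:frames}, and put
$x=\clip X$. Substituting the formulas of that lemma into $u_j\cdot p$
gives the following signs, where $1\le j\le n$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
family & $s_0$ & $s_j$ & $s_\pm$\\\hline
node $k$ & $\sgn(X_k-t)$ & $\xi_j$ for $j\ne k$, and $s_k=1$
  & $\sgn(w_\pm\cdot\zeta)$\\
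bias & $1$ & $\xi_j$ & $\sgn(w_\pm\cdot\zeta)$\\
input & $\sgn(\tau\cdot\zeta-t)$ & $\xi_j$ & $\sgn(w_\pm\cdot\zeta)$\\
output & $1$ & $\xi_j$ & $\sgn(w_\pm\cdot(\zeta-\tau))$
\end{tabular}
\end{center}
More precisely, each inner product is a factor of at least $\eta$ times
the displayed argument, the latter with error $O^*(\sqrt\eta)$. After
the dilation, $\psi$ therefore agrees with the displayed sign to within
$\sqrt\eta$, outside a set of parameters of measure $O^*(\sqrt\eta)$.
For the output family this uses $|\tau|\le1/2$, which we check next.
Choose $\eta$ so that all errors $O^*(\sqrt\eta)$ are at most $\kappa^8$.

Note that $\E\sgn(X_k-t)=x_k$. In the second equation
of~\eqref{eq:response}, apply~\eqref{eq:circle} to the node and bias
families, and bound the other two by their masses. This gives
\begin{equation}\label{eq:tau}
 \tau=\kappa^2e^{4\ii\theta}+\kappa^3v+O(\kappa^4),\qquad v=x_1+\ii x_2.
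\end{equation}
In particular $|\tau|\le2\kappa^2$.

In the first equation of~\eqref{eq:response}, the node families
contribute $\ell x+\kappa^7Wx$ and the bias contributes $\kappa^7b$.
The input contributes
$2\kappa^5\E(\tau\cdot\zeta)Z\zeta=\kappa^5Z\tau$, and the output
contributes zero. By~\eqref{eq:tau}, coordinatewise,
\[
 X=(1-\kappa^7)\clip X+\kappa^7Y,\qquad
 Y=Wx+b+Ze^{4\ii\theta}+O(\kappa).
\]
If $|X_k|\le1$, this gives $X_k=Y_k$. If $\pm X_k>1$, it gives
$\pm Y_k>1$. In both cases $x_k=\clip Y_k$.

Only the bias and output contribute to $F_{+-}$.
By~\eqref{eq:circle}--\eqref{eq:tau},
\[
 F_{+-}=\frac2\pi\kappa^6\sin2\theta
   -\frac2\pi\kappa^4\im(\tau e^{-2\ii\theta})+O(\kappa^8)
 =-\frac2\pi\kappa^7\im(ve^{-2\ii\theta})+O(\kappa^8).
\]
The last equation of~\eqref{eq:response} now gives
$\im(ve^{-2\ii\theta})=O(\kappa)$. Thus $x$ and $\varphi=2\theta$
satisfy~\eqref{eq:network}, and the frame yields a Tucker solution.

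Finally we make $\rho$ finite. Round the three parameters to a grid of
inverse-polynomial mesh, and then round the coordinates and the weights
to inverse-polynomial precision. This produces, in polynomial time, a
uniform measure on a list with the bounds in the theorem. It can be
coupled to $\rho$ so that the two points are within $\eta^4/10$, except
with probability $\eta^4/10$. Since $\psi$ is bounded by one and is
$1$-Lipschitz, the quantities~\eqref{eq:sums} change by less than
$\eta^4$ for every frame. The required instance is this list with
$\eps=\eta^4$.
\end{proof}

\section{Reducing the dimension}\label{sec:reduction}
The preceding construction needs an error that decreases with $d$. We
now show that, for a given error, most dimensions can be handled without
topology. The procedures are first described in exact arithmetic;
rounding is treated in Section~\ref{sec:cost}.

\subsection{Orthogonal projections that spread directions}
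For a hyperplane-null measure $\mu$ and a nonzero subspace $E$ with
orthogonal projection $P_E$, put
\[
 \mathcal R(\mu,E)=\max_{v\in E,\ \|v\|=1}
   \int\frac{(v\cdot x)^2}{\|P_Ex\|^2}\,d\mu(x).
\]
For a probability measure this lies between $1/\dim E$ and $1$. A small
value means that the projected directions are well spread.

\begin{thm}[Projection theorem]\label{thm:projection}
There is an absolute constant $C_0$ such that every hyperplane-null
probability measure $\mu$ on $\R^n$ has a subspace $E$ with
\[
 \dim E\ge5n/6,\qquad\mathcal R(\mu,E)\le C_0/n.
\]
For a smoothed point set, a randomized polynomial-time algorithm finds
such a subspace with probability at least $1-n^{-2}$.
\end{thm}

We first spread the directions by a linear map that strongly contracts
only a small part of the space. For invertible $A$ write
\[
 \Sigma(A)=\int\frac{Ax(Ax)^T}{\|Ax\|^2}\,d\mu,\qquad
 G(A)=\Sigma(A)-\frac{16}n(I-AA^T).
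\]

\begin{lemma}\label{lem:descent}
For a smoothed point set in $\R^n$, a randomized polynomial-time
algorithm finds, with probability at least $1-2^{-n}$, a symmetric
positive definite $A$ with Frobenius norm $\|G(A)\|_F\le3/(4n)$.
Moreover $\|A\|$ and $\log\|A^{-1}\|$ are at most $\poly(n,\log R)$.
\end{lemma}
\begin{proof}
Consider
\[
 \Psi(A)=\int\log\|Ax\|^2\,d\mu
   +\frac{16}n\bigl(\tr AA^T-\log\det AA^T\bigr).
\]
Jensen's inequality gives $\Psi(I)\le\log(R^2+n)+16$. Every
one-dimensional marginal of $\mu$ has density at most one. Using a top
singular vector of $A$, we see that the integral is at least
$\log\|A\|^2-O(1)$. If $\lambda_j$ are the eigenvalues of $AA^T$, it
follows that
\[
 \Psi(A)\ge\frac1n\sum_j(16\lambda_j-15\log\lambda_j)-O(1)
 \ge\frac1n\sum_j(\lambda_j+|\log\lambda_j|)-O(1).
\]
Thus $\Psi$ is bounded below, and the stated norm bounds hold whenever
$\Psi(A)\le\Psi(I)$.

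For symmetric $H$ with $\|H\|_F=1$, the function $t\mapsto\Psi(e^{-tH}A)$
has derivative $-2\tr(G(A)H)$ at zero. Its second derivative on $[0,1]$
is $O(1+\|A\|^2)$. Start at $A=I$. By sampling from $\mu$, compute a
symmetric $\widetilde G$ within $1/(4n)$ of $G(A)$ in Frobenius norm.
Stop if $\|\widetilde G\|_F\le1/(2n)$. Otherwise
$H=\widetilde G/\|\widetilde G\|_F$ has $\tr(G(A)H)\ge1/(4n)$, and a step
of inverse-polynomial length lowers $\Psi$ by $1/\poly(n,\log R)$.
There are polynomially many steps. The entries being averaged are
bounded, so polynomial sample sizes give the required probability.
Finally replace $A$ by $(A^TA)^{1/2}$. This only conjugates $G(A)$ by an
orthogonal matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
For bounded $n$ take $E=\R^n$. Let $n$ be large, and first let $\mu$ be a
smoothed point set. Take $A$ from Lemma~\ref{lem:descent}. The matrix
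$\Sigma=G+\frac{16}n(I-A^2)$ is positive semidefinite with trace one.
Therefore
\[
 \|\Sigma\|\le17/n,\qquad\|A\|^2\le17/16.
\]
Let $L$ be spanned by the eigenvectors of $A$ with eigenvalue less than
$1/2$, and put $H=L^\perp$. Then
$\frac{12}n\dim L\le\tr P_L(\Sigma-G)\le2$, so $\dim L\le n/6$.

We replace the contraction of $L$ by a tilt toward $H$. Choose a
uniformly random isometric embedding $Q:L\to H$, and let $H'$ be the
orthogonal complement of $QL$ in $H$. The map
\[
 J:L\oplus H'\to\R^n,\qquad J(g,h)=Ag+Q(I-A^2)^{1/2}g+h,
\]
where the square root is taken on $L$, is an isometric embedding. Its
image $E$ has dimension $\dim H\ge5n/6$. Writing $x=x_L+x_H$, we have
\[
 J^Tx=\bigl(Ax_L+(I-A^2)^{1/2}Q^Tx_H,\ P_{H'}x\bigr),
 \qquad\|J^Tx\|=\|P_Ex\|.
\]
Hence $\|J^Tx\|\le\|Ax_L\|+\|x_H\|\le3\|Ax\|$, that is,
$\|A^{-1}J\|\le3$.

Call $x$ exceptional if $\|Q^Tx_H\|>\|P_{H'}x\|$. The random subspace
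$QL$ has at most one fifth of the dimension of $H$. By concentration on
the sphere, a fixed $x$ is exceptional with probability at most
$e^{-2cn}$, for an absolute $c>0$. With probability at least
$1-e^{-cn}$, the exceptional set therefore has mass at most $e^{-cn}$.
For every other $x$,
\[
 \|Ax_L\|\le2\|P_Ex\|,\qquad\|x_H\|\le\sqrt2\,\|P_Ex\|,
\]
so $\|Ax\|\le3\|P_Ex\|$. A unit vector $v\in E$ has
$\|A^{-1}v\|\le3$ and $v\cdot x=A^{-1}v\cdot Ax$. Consequently
\[
 \int\frac{(v\cdot x)^2}{\|P_Ex\|^2}\,d\mu
 \le9\,\|\Sigma\|\,\|A^{-1}v\|^2+e^{-cn}\le\frac{C_0}n.
\]

A general $\mu$ is a weak limit of smoothed point sets. Pass to a
subsequence along which the subspaces converge to some $E$. The
integrands are bounded by one and converge locally uniformly outside
$E^\perp$, which is $\mu$-null. The bound passes to the limit.
\end{proof}

\subsection{Completing a frame at random}
On a subspace where directions are spread, a random sign function is
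nearly orthogonal to any given bounded function.

We use Ball's form of the Brascamp--Lieb inequality~\cite{Ball}. Let $g$
be a standard Gaussian vector. If unit vectors $v_j$ and weights $c_j>0$
satisfy $\sum c_jv_jv_j^T=I$, then, for measurable $f_j\ge0$,
\begin{equation}\label{eq:BL}
 \E\prod_jf_j(g\cdot v_j)^{c_j}\le\prod_j\bigl(\E f_j(g\cdot v_j)\bigr)^{c_j}.
\end{equation}
It also holds when $\|\sum c_jv_jv_j^T\|\le1$, since further vectors can
be added with $f_j=1$.

\begin{lemma}\label{lem:tail}
Let $\mu$ be hyperplane-null, of total mass at most one, and let
$\mathcal R(\mu,E)\le1/k$. If $|h|\le1$ and $u$ is uniform on the unit
sphere of $E$, then
\[
 \Pr\Bigl\{\Bigl|\int h(x)\sgn(u\cdot x)\,d\mu\Bigr|>\eps\Bigr\}
 \le2e^{-k\eps^2/2}.
\]
\end{lemma}
\begin{proof}
Replace $u$ by a standard Gaussian vector in $E$, and denote the integral
by $S$. First consider finitely many atoms $x_j\notin E^\perp$ of masses
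$\mu_j$. Apply~\eqref{eq:BL} with $v_j=P_Ex_j/\|P_Ex_j\|$, $c_j=k\mu_j$,
and $f_j(t)=\exp(\pm\eps h(x_j)\sgn t)$. This gives
$\E e^{\pm k\eps S}\le e^{k\eps^2/2}$. The same bound follows for $\mu$
by taking empirical measures: by the law of large numbers,
$\mathcal R$ converges, and $S$ converges for almost every Gaussian
vector. Markov's inequality finishes the proof.
\end{proof}

The next statement allows several masses and products of more than two
signs, since the proof is the same.

\begin{thm}[Dimension reduction]\label{thm:completion}
Let $\mu_1,\ldots,\mu_M$ be smoothed point sets in $\R^d$ with a common
bandwidth, and let $q\ge2$. There is a randomized polynomial-time
procedure in two stages. The first returns a subspace $V$ of dimension
at most
\[
 m=C_1Mq\,\eps^{-2}\log(Mq/\eps),
\]
where $C_1$ is absolute. The second receives any frame in $V$ and
completes it to a frame in $\R^d$ by hyperplanes through the origin.
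With probability at least $9/10$,
\begin{equation}\label{eq:products}
 \Bigl|\int\prod_{j\in I}s_j\,d\mu_l\Bigr|\le\eps\qquad(1\le l\le M)
\end{equation}
for every set $I$ of at most $q$ hyperplanes that contains a new one.
\end{thm}
\begin{proof}
Let $\mu$ be the average of the masses. It is a smoothed point set, with
rational weights, which do not affect the proof of
Theorem~\ref{thm:projection}. The same holds for its orthogonal
projections. Put $V_1=\R^d$. While $n_t=\dim V_t>m$, apply that theorem
to the projection of $\mu$ on $V_t$. Call the resulting subspace $E_t$,
and let $V_{t+1}$ be its orthogonal complement in $V_t$. After
$O(\log d)$ steps we obtain
\[
 \R^d=E_1\oplus\cdots\oplus E_r\oplus V,\qquad
 \mathcal R(\mu_l,E_t)\le\alpha_t:=C_0M/n_t.
\]
The failure probability is at most $\sum_{n>m}n^{-2}$. In the second
stage, choose independent uniformly random orthonormal bases of the
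$E_t$ as the new normals.

Fix $I$ and $l$. Let $t$ be the least index for which $E_t$ contains a
normal from $I$, and let $u$ be such a normal. Condition on the other
hyperplanes in $I$. Then $u$ is uniform on the unit sphere of a subspace
$E'\subset E_t$ of codimension less than $q$. By Markov's inequality,
the set
\[
 \Omega=\{x:\|P_{E'}x\|^2\ge\tfrac12\|P_{E_t}x\|^2\}
\]
has complement of $\mu_l$-mass at most $2q\alpha_t\le\eps/2$. Also
$\mathcal R(\mu_l|_\Omega,E')\le2\alpha_t$. Apply Lemma~\ref{lem:tail}
with error $\eps/2$, taking for $h$ the product of the other signs. It
shows that~\eqref{eq:products} fails with probability at most
$2\exp(-\eps^2/(16\alpha_t))$.

All normals from $I$ lie in $V_t$. There are thus at most $Mn_t^q$ pairs
$(I,l)$ with this value of $t$. For $n_t>m$ and large $C_1$,
\[
 2Mn_t^q\exp\Bigl(-\frac{\eps^2n_t}{16C_0M}\Bigr)\le n_t^{-2}.
\]
The $n_t$ are distinct, so the total failure probability is at most
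$2\sum_{n>m}n^{-2}\le1/10$.
\end{proof}

In particular, if the frame in $V$ is discarded, at least $d-m$ mutually
orthogonal hyperplanes remain. Any $q$ of them cut each of the $M$ masses
into $2^q$ parts of mass within $\eps$ of $2^{-q}$.

\subsection{Complexity: dimension and accuracy}\label{sec:cost}
Only polynomially many digits are needed in these procedures. Each
descent step gains an inverse polynomial, and the condition number of
$A$ is at most exponential. We may therefore round $A$ after every step.
At the end we replace it by a nearby matrix with a rational orthonormal
eigenbasis and rational eigenvalues. This preserves $\|G\|_F\le1/n$,
which is all that was used. Since $\mu\{\|P_Ex\|\le t\}\le t$, an
exponentially small rotation of $E$ changes $\mathcal R(\mu,E)$
negligibly. So the decomposition at each stage may be given by a rational
orthogonal matrix, of bit length polynomial in $d$ and $\log R$.
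The random bases are rounded using the Lipschitz bound
for~\eqref{eq:sums}.

\begin{thm}[Approximation scheme]\label{thm:scheme}
A randomized algorithm solves \textsc{Orthogonal Partition} on inputs of
length $\mathcal L$ in expected time
\[
 \exp\bigl(O(\eps^{-4}\log^3(1/\eps))\bigr)\,\mathcal L^{O(1)}.
\]
Its answer is always correct, and the implied constants are absolute.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:completion} with $M=1$, $q=2$, and error $\eps/2$.
It remains to partition the projection $\mu_V$ of $\mu$ on a space $V$ of
dimension at most $m=O(\eps^{-2}\log(1/\eps))$.

Half-spaces and their pairwise intersections in $V$ have VC dimension
$O(m)$. A sample of $m^{O(1)}$ points from $\mu_V$, rounded to
polynomially many digits, therefore reproduces all the integrals
in~\eqref{eq:partition} within $\eps/8$, for all frames at once, with
probability at least $9/10$~\cite{VC}. By Makeev's theorem, or by taking
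a median if $\dim V=1$, some frame has sample error at most $\eps/8$.

The sample error is determined by the signs of the forms
$u_j\cdot p-a_j$ at the sample points. Together with the entries of
$U^TU-I$, these are $m^{O(1)}$ polynomials of degree at most two in
$O(m^2)$ variables. For $s$ such polynomials in $k$ variables, all
realizable sign conditions and a point in each can be computed in time
$(2s)^{O(k)}$ times a polynomial in the bit length and the number of
requested digits~\cite[Chapter~13]{BPR}. In time
$m^{O(m^2)}\mathcal L^{O(1)}$ we thus find an $\eps/4$-partition of
$\mu_V$. Rounding and completion give an $\eps/2$-partition of $\mu$.

A trial, stopped at its time bound, succeeds with probability at least
$1/2$. Evaluate~\eqref{eq:sums} with error at most $\eps/8$, accept if all
computed values have modulus at most $3\eps/4$, and repeat otherwise.
\end{proof}

By Theorem~\ref{thm:hard}, replacing the first factor by
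$\exp(\eps^{-o(1)})$ would give randomized algorithms with running time
$\exp(\mathcal L^{o(1)})$ for all of PPA. We do not determine the best
power of $1/\eps$ in the exponent.

\section{Finite point sets}\label{sec:points}
We finally remove the smoothing. A set in $\R^d$ is in \emph{general
position} if any $d+1$ of its points are affinely independent.

\begin{cor}\label{cor:points}
Consider sets of $N$ rational points in general position in $\R^d$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item In the expected time of Theorem~\ref{thm:scheme}, one can find a
frame for which the number of points in every open quadrant differs from
$N/4$ by at most $\eps N+2d$.
\item Suppose that a frame with at most $N/4$ points in every open
quadrant can be computed to any requested number of digits, in time
polynomial in that number and the input length. Then every problem in
PPA has a randomized polynomial-time algorithm.
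\end{enumerate}
\end{cor}
\begin{proof}
(a) By a determinant bound, every simplex spanned by input points has
width greater than $2w$, for a computable $w=2^{-\poly(\mathcal L)}$.
At most $d$ points are thus within $w$ of any hyperplane. Apply
Theorem~\ref{thm:scheme} with $\sigma=w\eps/4$. For a given quadrant, all
but $2d$ of the points contribute their indicator values to its smoothed
mass, up to an error $2\Phi(-4/\eps)\le\eps/4$ each. The smoothed mass is
within $3\eps/4$ of $1/4$.

(b) Take an instance $(\mu,\eps)$ from Theorem~\ref{thm:hard}. Draw a
sample of polynomial size $N\ge32d/\eps$, and round it to polynomially
many digits. With high probability it is in general position and
reproduces all quadrant masses within $\eps/16$~\cite{VC}. Two
hyperplanes contain at most $2d$ sample points. A frame as in (b)
therefore has between $N/4-2d$ and $N/4$ points in each open quadrant,
and is an $\eps/2$-partition of $\mu$. Rounding gives an
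$\eps$-partition.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AisenbergEtAl} J.~Aisenberg, M.~L.~Bonet, and S.~Buss,
2-D Tucker is PPA complete,
\emph{J. Comput. System Sci.} 108 (2020), 92--103.
\bibitem{AllgowerGeorg} E.~L.~Allgower and K.~Georg,
\emph{Introduction to Numerical Continuation Methods}, SIAM, 2003.
\bibitem{Ball} K.~Ball, Volumes of sections of cubes and related problems,
in \emph{Geometric Aspects of Functional Analysis},
Lecture Notes in Math. 1376, Springer, 1989, 251--260.
\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy,
\emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{ChenDengTeng} X.~Chen, X.~Deng, and S.-H.~Teng,
Settling the complexity of computing two-player Nash equilibria,
\emph{J. ACM} 56 (2009), Article 14.
\bibitem{DaskalakisEtAl} C.~Daskalakis, P.~W.~Goldberg, and
C.~H.~Papadimitriou, The complexity of computing a Nash equilibrium,
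\emph{SIAM J. Comput.} 39 (2009), 195--259.
\bibitem{DeligkasEtAl} A.~Deligkas, J.~Fearnley, A.~Hollender, and
T.~Melissourgos, Constant inapproximability for PPA,
\emph{Proc. 54th STOC}, 2022.
\bibitem{FakhrutdinovMusin} A.~Fakhrutdinov and O.~R.~Musin,
Algorithms for orthogonal partitioning into four parts, arXiv:2511.20866.
\bibitem{FilosGoldberg} A.~Filos-Ratsikas and P.~W.~Goldberg,
The complexity of splitting necklaces and bisecting ham sandwiches,
\emph{Proc. 51st STOC}, 2019.
\bibitem{Forster} J.~Forster, A linear lower bound on the unbounded error
probabilistic communication complexity,
\emph{J. Comput. System Sci.} 65 (2002), 612--625.
\bibitem{Grigni} M.~Grigni, A Sperner lemma complete for PPA,
\emph{Inform. Process. Lett.} 77 (2001), 255--259.
\bibitem{Klartag} B.~Klartag, On nearly radial marginals of
high-dimensional probability measures,
\emph{J. Eur. Math. Soc.} 12 (2010), 723--754.
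\bibitem{Makeev} V.~V.~Makeev, Equipartition of a continuous mass
distribution, \emph{J. Math. Sci.} 140 (2007), 551--557.
\bibitem{MusinOrth} O.~R.~Musin, Borsuk--Ulam type theorem for the
orthogonal group and orthogonal four-partitions, arXiv:2609.09688.
\bibitem{Musin} O.~R.~Musin, Finding solutions with the Borsuk--Ulam
theorem, arXiv:2610.39092.
\bibitem{OllilaTyler} E.~Ollila and D.~E.~Tyler, Regularized
$M$-estimators of scatter matrix,
\emph{IEEE Trans. Signal Process.} 62 (2014), 6059--6070.
\bibitem{Papadimitriou} C.~H.~Papadimitriou, On the complexity of the
parity argument and other inefficient proofs of existence,
\emph{J. Comput. System Sci.} 48 (1994), 498--532.
\bibitem{VC} V.~N.~Vapnik and A.~Ya.~Chervonenkis, On the uniform
convergence of relative frequencies of events to their probabilities,
\emph{Theory Probab. Appl.} 16 (1971), 264--280.
\end{thebibliography}
\end{document}
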